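# Greedy Decision Trees Match Graph Neural Networks on Contextual Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision trees whose splits point to vertex subsets found by earlier splits, such as TREE-G, compete with Graph Neural Networks (GNNs) in experiments. They do so although they are trained one split at a time, with no lookahead and no backpropagation. We prove that such training suffices in the contextual stochastic block model. We consider ordinary Gini-greedy induction with one added test, which thresholds the number of neighbors lying in a set of current leaves. For any number of classes, a tree of depth $(C^L/\varepsilon)^{O(1)}$, trained on enough labeled vertices, comes within $\varepsilon$ of the best possible classifier of radius $L$. It therefore matches every $L$-layer GNN. At bounded signal-to-noise ratio, this depth is independent of the size of the graph, its average degree and the number of features. Both the exponential dependence on $L$ and the polynomial dependence on $1/\varepsilon$ are necessary. The main step shows that a tree which cannot be improved by looking one hop away cannot be improved by looking many hops away.

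## 1 Introduction

Decision trees are almost always grown greedily. On tabular data this is known to work when the target is additive in the features, and to fail on targets such as parities, where no single split helps.

Bechler-Speicher, Globerson and Gilad-Bachrach (2024) brought greedy trees to graphs. In their model, TREE-G, a split can aggregate over a subset of vertices generated by an earlier split. Their experiments show that ensembles of such trees often outperform GNNs. Their theory concerns what the trees can express, and leaves open whether greedy training finds a good tree.

There are three reasons to doubt that it does. First, the optimal classifier on a graph is usually a deep nonlinear recursion, while the greedy rule never creates a subset for the sake of later use. Second, the subsets are contaminated by feedback: whether a neighbor of $v$ belongs to one depends on earlier decisions about $v$ itself. Belief propagation removes this feedback with a separate message on each directed edge, and a tree has no such device. Third, at degree $d$ the optimal $L$-layer rule combines about $d^L$ weak signals, while a tree asks one binary question per level.

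We show that greedy training overcomes all three in the contextual stochastic block model (CSBM), the standard statistical model of vertex classification. The learner is told nothing about the model, including whether it is homophilic. Our trees use the simplest TREE-G split, but with a more liberal pointer: it may refer to any set of current leaves, whereas TREE-G refers to subsets generated by ancestors.

**Our contributions** are: (1) We prove that greedy trees reach the optimal error of radius $L$, at a depth that does not depend on the degree. For two symmetric classes they become optimal among all algorithms. (2) We prove a local-to-global inequality for every such tree, however it was grown. It implies that greedy growth cannot stall at a suboptimal tree. (3) We show that the depth bound is tight up to a polynomial.

## 2 Related Work

**Trees for Graph Learning.** Besides TREE-G, trees have been combined with GNNs (Ivanov and Prokhorenkova 2021) and distilled from them (Pluska et al. 2024). Feeding neighbors' predictions back to a learner is the idea of stacked graphical learning (Kou and Cohen 2007). We know of no earlier guarantee that greedy tree induction reaches the optimal multi-hop error.

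**Guarantees for Greedy Trees.** Kearns and Mansour (1999) assume that a useful split always exists. Blanc, Lange and Tan (2020) study guarantees and failures of top-down heuristics on Boolean functions. The closest result is that of Klusowski and Tian (2024), who bound the best gain from below when the target is additive. We use their idea of expanding an additive function into threshold tests. Our target is not additive, and our available tests change as the tree grows.

**Optimal Classification in the CSBM.** The model was introduced by Deshpande et al. (2018). With known parameters, local message-passing classifiers are analyzed by Mossel and Xu (2016), Baranwal, Fountoulakis and Jagannath (2023) and Baranwal (2026). In a high-dimensional version, Duranthon and Zdeborová (2023, 2025) study the gap between trained GNNs and the optimum by experiments and statistical physics. A learner that knows the form of the model can estimate its parameters and run belief propagation. Our question is whether a generic greedy rule gets there unaided.

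**Agreement and Information Flow.** Our local-to-global inequality is related to results showing that Bayesian agents who agree have aggregated their information (Mossel, Sly and Tamuz 2012; Frongillo, Neyman and Waggoner 2021). Those agents estimate a common state, while each of our vertices estimates its own label. The proof combines the dynamic cavity method (Kanoria and Montanari 2011; Kanoria and Tamuz 2013) with information contraction on trees (Evans et al. 2000).

## 3 Pointer Trees

### 3.1 Preliminaries

We use *node* and *leaf* for the decision tree and *vertex* for the graph. Logarithms are natural.

A CSBM has $k$ classes, a positive prior $\pi$, a symmetric $k\times k$ matrix $Q$ with positive entries, and positive densities $\varphi_1,\dots,\varphi_k$ with respect to a common measure on $\mathbb R^l$. Each of $n$ vertices independently draws a label $y_v\sim\pi$ and features $x_v\sim\varphi_{y_v}$. Each pair $uv$ is then an edge independently with probability $Q_{y_uy_v}/n$. Put

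$$d=\max_{a,b}Q_{ab},\qquad \Lambda=1+\delta=\frac{d}{\min_{a,b}Q_{ab}},\qquad d_a=\sum_bQ_{ab}\pi_b .$$

The expected degrees $d_a$ lie in $[d/\Lambda,d]$. Our bounds depend on two parameters.

**Graph signal.** We assume $(d+2)\delta^2\le\lambda$. Every positive $Q$ satisfies this for some $\lambda$. For two symmetric classes, bounded $\lambda$ at large degree means that the usual Kesten–Stigum signal-to-noise ratio is bounded. It may lie on either side of the threshold.

**Feature signal.** We assume $\log\varphi_a(x)=h_0(x)+\sum_jh_{aj}(x_j)$, where each $h_{aj}$ is left-continuous with locally bounded variation, and

$$\sum_{a,j}\int\sqrt{F_j(\theta)(1-F_j(\theta))}\,|dh_{aj}|(\theta)\le B .$$

Here $F_j$ is the distribution function of feature $j$. This covers Gaussian classes with a common covariance, and naive Bayes models with finitely many feature values.

Throughout, $C$ denotes a constant depending only on $k,\lambda,B$, which may change between occurrences.

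As $n\to\infty$, the neighborhood of a uniform vertex converges to a Galton–Watson tree. Its root $o$ has label drawn from $\pi$, and a vertex of class $a$ has independent $\mathrm{Poisson}(Q_{ab}\pi_b)$ numbers of children of each class $b$. We write $P_a$ for its law given $y_o=a$. We use two standard facts (Bollobás, Janson and Riordan 2007; Aldous and Lyons 2007).

- **Local convergence.** Balls of fixed radius around a fixed number of uniform vertices converge in total variation to independent copies of the limit ball. Vertex averages of local functions bounded by $1+\deg$ converge in probability to their expectations.
- **Mass transport.** On the limit tree, $\mathbb E\sum_vf(o,v)=\mathbb E\sum_vf(v,o)$ for every nonnegative isomorphism-invariant $f$.

Let $\mathcal B_L$ be the ball of radius $L$ around $o$, with features and without labels. Our benchmark is

$$\mathrm{err}_L=1-\mathbb E\max_a\Pr(y_o=a\mid\mathcal B_L),\qquad \mathrm{err}_\infty=\inf_L\mathrm{err}_L .$$

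An $L$-layer message-passing GNN computes a function of $\mathcal B_L$. Its limiting error is therefore at least $\mathrm{err}_L$, whatever its width and weights.

### 3.2 The Split Function

A *pointer tree* of depth $t$ is a complete binary tree that all vertices descend simultaneously. After $s$ steps, vertex $v$ is at a node $c_s(v)\in\{0,1\}^s$. Each node at depth $s$ holds a test of one of the forms

$$x_{v,j}>\theta\qquad\text{or}\qquad \deg_S(v):=\#\{w\sim v:\ c_s(w)\in S\}>\theta,$$

where $S\subseteq\{0,1\}^s$. The outcome is appended to $c_s(v)$. We write $c(v)=c_t(v)$ for the leaf of $v$.

The second test is TREE-G's source-walk split, with walks of length one, the constant feature, and the mask given by $S$. Constant tests are allowed, so unbalanced trees are included. Inference takes $t$ passes over the edges.

### 3.3 Training Pointer Trees

The learner sees the graph, all features, and the labels of $N$ uniform vertices. It grows the tree level by level. At each current leaf it picks the test that most reduces the Gini impurity of the labeled vertices there (Breiman et al. 1984). Each final leaf predicts its majority label. Ties and empty leaves are resolved by any rule that uses only the training labels and the radius-$t$ balls of the labeled vertices.

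## 4 Theoretical Properties of Pointer Trees

All proofs appear in the Appendix. Let $\mathrm{Err}(t,N)$ be the upper limit, as $n\to\infty$, of the probability that the greedy tree of depth $t$ misclassifies a uniform vertex.

**Theorem 4.1.** *For all $t,N,L\ge1$,*

$$\mathrm{Err}(t,N)\ \le\ \mathrm{err}_L+C^L\,t^{-1/48}+C\,3^t\sqrt{\frac{\log\big(lN(d+2)\big)}{N}} .$$

The learner does not know $L$, and the same tree satisfies the bound for every $L$. The degree and the number of features affect only the number of labels needed, and only logarithmically. We have not optimized the exponent.

**Corollary 4.2.** *With $t=\lfloor\frac14\log_3N\rfloor$, we have $\mathrm{Err}(t,N)\to\mathrm{err}_\infty$ as $N\to\infty$. Suppose further that there are two equally likely classes, $Q_{11}=Q_{22}$, and the features are Gaussian with a common covariance and distinct means. Then no algorithm has a smaller limiting error, even with known parameters and unlimited computation.*

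The proof compares two ways to improve a fixed tree of depth $t$ on the limit graph. Let $Y$ be the one-hot vector of $y_o$, and let $p(\alpha)=\mathbb E[Y\mid c(o)=\alpha]$. The population Gini impurity is $\mathbb E\|Y-p(c(o))\|_2^2\in[0,1]$. The *gain* $\Gamma$ is the supremum of its decrease over all ways of adding one level. The *one-hop deficit* is the conditional mutual information

$$\Delta=I\big(y_o;\ x_o,\ \{\!\{c(w):w\sim o\}\!\}\ \big|\ c(o)\big).$$

Feedback can be controlled because the leaf of a vertex records everything that the vertex has ever shown its neighbors. To state this, call a vertex *frozen at* $\alpha\in\{0,1\}^t$ if it follows the path $\alpha$ regardless of the tests.

**Lemma 4.3.** *Partition a locally finite graph, possibly with frozen vertices, into pieces. Guess a leaf for each endpoint of an edge between pieces. Run the tree on each piece separately, with its outside neighbors frozen at their guesses. The guesses are all correct if and only if every piece reproduces the guesses for its own vertices. In that case the separate runs agree with the true run.*

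This leads to the local-to-global inequality.

**Lemma 4.4.** *Every pointer tree satisfies $I(y_o;\mathcal B_L\mid c(o))\le C^L\sqrt\Delta$ for all $L\ge1$. With optimal leaf labels, its error is at most $\mathrm{err}_L+C^L\Delta^{1/4}$.*

Next, a large deficit can be detected by single binary tests.

**Lemma 4.5.** *Every pointer tree satisfies $\Delta\le C\sqrt{(d+2)\Gamma}$.*

In particular, a tree with zero gain has error $\mathrm{err}_\infty$ under optimal leaf labels. Lemma 4.5 weakens as the degree grows, and the next lemma covers that regime.

**Lemma 4.6.** *Every pointer tree of depth $t$ satisfies $\Delta\le C\big(\Gamma^{1/4}+(t+1)/\sqrt{d+2}\big)$.*

Finally, the form of the depth bound cannot be improved.

**Theorem 4.7.** *The following hold for models with $k\le4$, $\lambda=104$ and $B=4$.*

*(a) If $1\le t\le2^{L-3}$, some model has $\mathrm{Err}(t,N)\ge\mathrm{err}_L+1/16$ for all large $N$.*

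*(b) For every $t\ge1$, there is a model in which every pointer tree of depth $t$ has error at least $\mathrm{err}_0+\Omega(t^{-1/2})$.*

Thus, for small $\varepsilon$, the worst-case depth that greedy induction needs to come within $\varepsilon$ of $\mathrm{err}_L$ is $(2^L/\varepsilon)^{\Theta(1)}$. Part (b) reflects the known inefficiency of single trees on additive targets (Tan, Agarwal and Yu 2022).

## 5 Conclusion

On contextual block models, greedy splitting with pointers reaches the accuracy of the best GNN of any given depth, although it has no explicit correction for feedback. The result has two limits. The numbers of leaves and labels in our bound are exponential in the depth, and the search over $S$ is exhaustive, so this is not a polynomial-time guarantee in $1/\varepsilon$. We also make no claim for TREE-G's ancestor-only pointers. Whether boosting achieves the same accuracy with polynomial size remains open.

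## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 4.3

The leaves satisfy equations $c(v)=\Phi(x_v,\{\!\{c(w):w\sim v\}\!\})$, one for each vertex that is not frozen. Bit $s+1$ of $\Phi$ reads only the first $s$ bits of each neighbor. By induction on $s$, such a system has exactly one solution.

If the guesses are correct, the true solution restricted to a piece solves the system of that piece. Conversely, if every piece reproduces its guesses, the solutions of the pieces together solve the whole system. Uniqueness gives both claims. ∎

### A.2 Proof of Lemma 4.4

**Step 1: the posterior given the leaves.** For a rooted tree $\tau$ with features, let $c(\tau\mid\alpha)$ be the leaf of its root when the root has one extra neighbor frozen at $\alpha$. Define

$$r_a(\beta\mid\alpha)=P_a\big(c(\tau\mid\alpha)=\beta\big),\qquad m_a(\beta\mid\alpha)=\sum_bQ_{ab}\pi_b\,r_b(\beta\mid\alpha).$$

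Then $m_a\le\Lambda m_{a'}$ for all $a,a'$, and $\sum_\beta m_a(\beta\mid\alpha)=d_a$. The laws $P_a$ are mutually absolutely continuous on finite balls. We discard leaves and pairs of leaves that occur with probability zero.

Write $\tau_v$ for the subtree of $v$, $v^-$ for its parent and $|v|$ for its depth. For $j\ge1$, let $\mathcal F_j$ record the shape of the radius-$j$ ball, the features at depths below $j$, and the leaves $c(v)$ at depths up to $j$.

Apply Lemma 4.3 with the following pieces: the single vertices of depth below $j$, and the subtrees $\tau_v$ with $|v|=j$. The conditions for single vertices involve only the recorded data. The condition for $\tau_v$ is $c(\tau_v\mid c(v^-))=c(v)$. Hence, given $\mathcal F_j$ and the labels up to depth $j$, these subtrees are independent, and $\tau_v$ has law $P_{y_v}$ conditioned on its own condition. Given $\mathcal F_j$ alone, the law of the labels is proportional to

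$$\prod_{|v|<j}\pi_{y_v}e^{-d_{y_v}}\varphi_{y_v}(x_v)\ \prod_{|v|=j}\pi_{y_v}r_{y_v}\big(c(v)\mid c(v^-)\big)\ \prod_{1\le|v|\le j}Q_{y_{v^-}y_v}.\tag{1}$$

For every vertex $v$, define a probability vector and a divergence by

$$q_v(a)\propto\pi_ae^{-d_a}\varphi_a(x_v)\prod_{w\sim v}m_a\big(c(w)\mid c(v)\big),\qquad \kappa_v=\mathrm{KL}\big(q_v\,\|\,p(c(v))\big).\tag{2}$$

By (1) with $j=1$, $q_o$ is the law of $y_o$ given $\mathcal F_1$. Thus $\Delta=\mathbb E\kappa_o$. These quantities are almost surely well defined at the root, and hence at every vertex by mass transport.

**Step 2: the information revealed at one vertex.** Condition on $\mathcal F_j$. Passing to $\mathcal F_{j+1}$ reveals, for each $v$ of depth $j$, the data $\xi_v$ consisting of $x_v$ and the leaves of its children.

Fix such a $v$, and put $\alpha=c(v^-)$ and $\beta=c(v)$. By Lemma 4.3 inside $\tau_v$, the law $W_a$ of $\xi_v$ given $y_v=a$ has density

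$$\frac{e^{-d_a}\varphi_a(x_v)}{r_a(\beta\mid\alpha)}\prod_{w\text{ child of }v}m_a(c(w)\mid\beta),$$

up to a factor that does not depend on $a$. Under the reference prior $\rho(a)\propto\pi_ar_a(\beta\mid\alpha)m_a(\alpha\mid\beta)$, the posterior given $\xi_v$ is therefore exactly $q_v$.

By (1), the actual prior is $\rho'(a)\propto\pi_ar_a(\beta\mid\alpha)(Qz)_a$ for some nonnegative vector $z$. Both $(Qz)_a$ and $m_a(\alpha\mid\beta)$ vary with $a$ by a factor of at most $\Lambda$. So $\Lambda^{-2}\le\rho'/\rho\le\Lambda^2$. Write $\rho W=\sum_a\rho(a)W_a$. In the conditional law,

$$\begin{aligned}I(y_v;\xi_v)&\le\sum_a\rho'(a)\,\mathrm{KL}(W_a\|\rho W)\le\Lambda^2\,\mathbb E_{\rho W}\mathrm{KL}(q_v\|\rho)\\&\le\Lambda^2\,\mathbb E_{\rho W}\mathrm{KL}(q_v\|p(\beta))\le\Lambda^4\,\mathbb E[\kappa_v\mid\mathcal F_j].\end{aligned}\tag{3}$$

The first and third inequalities hold because the mean minimizes expected KL divergence in the second argument.

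**Step 3: contraction towards the root.** Keep conditioning on $\mathcal F_j$. Let $\Xi_u$ collect the $\xi_v$ with $v\in\tau_u$ and $|v|=j$. Given $y_u$, the variables $\Xi_w$ of the children $w$ of $u$ are independent. Hence $I(y_u;\Xi_u)\le\sum_wI(y_u;\Xi_w)$.

Also, $\Xi_w\to y_w\to y_u$ is a Markov chain. By (1), its last channel has the form $K(a\mid b)\propto z_aQ_{ab}$, so $K(a\mid b)\le\Lambda^2K(a\mid b')$. Such channels contract divergence, as in Duchi, Jordan and Wainwright (2013). Indeed, for any input laws $\mu,\nu$,

$$|\mu K(a)-\nu K(a)|\le(\Lambda^2-1)\,\mathrm{TV}(\mu,\nu)\,\nu K(a).$$

Bounding KL by $\chi^2$ and using Pinsker's inequality gives $\mathrm{KL}(\mu K\|\nu K)\le\eta\,\mathrm{KL}(\mu\|\nu)$, where $\eta=(\Lambda^2-1)^2/2\le C\delta^2$. Thus $I(y_u;\Xi_w)\le\eta I(y_w;\Xi_w)$.

Iterate this bound, apply (3), and average over $\mathcal F_j$. If $Z_j$ is the number of vertices of depth $j$, mass transport gives

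$$I(y_o;\mathcal F_{j+1}\mid\mathcal F_j)\le\Lambda^4\eta^j\,\mathbb E\sum_{|v|=j}\kappa_v=\Lambda^4\eta^j\,\mathbb E[\kappa_oZ_j].$$

**Step 4: summing over depths.** A Poisson variable of mean at most $d$ has $L^4$ norm at most $d+2$. Applying Minkowski's inequality one generation at a time gives $\|Z_j\|_4\le(d+2)^j$.

Write $p=p(c(o))$. Since $0\le\kappa_o\le\sum_aq_o(a)\log(1/p_a)$, Jensen's inequality gives $\mathbb E\kappa_o^2\le\mathbb E\sum_ap_a\log^2p_a\le k$. By Hölder's inequality,

$$\mathbb E[\kappa_oZ_j]\le(\mathbb E\kappa_o)^{1/2}(\mathbb E\kappa_o^2)^{1/4}\|Z_j\|_4\le k^{1/4}(d+2)^j\sqrt\Delta .$$

Now $\eta(d+2)\le C$ and $\Delta\le\log k$. Since $\mathcal F_{L+1}$ determines $\mathcal B_L$, the chain rule yields

$$I(y_o;\mathcal B_L\mid c(o))\le\Delta+\sum_{j=1}^LI(y_o;\mathcal F_{j+1}\mid\mathcal F_j)\le C^L\sqrt\Delta .$$

Revealing $\mathcal B_L$ in addition to $c(o)$ lowers the optimal error by at most the expected total variation between the two posteriors. Pinsker's inequality bounds this by $C^L\Delta^{1/4}$. ∎

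### A.3 Proof of Lemma 4.5

Let $e=Y-p(c(o))$ be the residual. Choose any test at each leaf, let $\chi\in\{0,1\}$ be the outcome at $o$, and put $p'=\mathbb E[Y\mid c(o),\chi]$. The Gini impurity decreases by $\mathbb E\|p'-p\|_2^2\le\Gamma$. Since $\mathbb E[e_a\chi]=\mathbb E[(p'_a-p_a)(\chi-\mathbb E\chi)]$, we obtain

$$|\mathbb E[e_a\chi]|\le\sqrt{\Gamma\operatorname{Var}\chi}.\tag{4}$$

Write $Q_{ab}=(d/\Lambda)(1+\delta H_{ab})$ with $H_{ab}\in[0,1]$. Let $\nu(\beta\mid\alpha)$ be the probability vector proportional to $(\pi_br_b(\beta\mid\alpha))_b$. Up to a term independent of $a$, $\log m_a(\beta\mid\alpha)$ equals

$$g_a(\alpha,\beta)=\log\big(1+\delta\,(H\nu(\beta\mid\alpha))_a\big)\in[0,\delta].$$

Adding the reverse divergence to $\kappa_o$ gives

$$\Delta\le\mathbb E\langle q_o-p,\ \log q_o-\log p\rangle .$$

Substitute (2). Terms independent of the class vanish because the entries of $q_o-p$ sum to zero. Terms depending only on $c(o)$ vanish in expectation. In the remaining terms we may replace $q_o=\mathbb E[Y\mid\mathcal F_1]$ by $Y$. Therefore

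$$\Delta\le\sum_{a,j}\mathbb E[e_ah_{aj}(x_{o,j})]+J,\qquad J:=\sum_a\mathbb E\Big[e_a\sum_{w\sim o}g_a(c(o),c(w))\Big].$$

We have $h_{aj}(x)-h_{aj}(x')=\int(\mathbf 1\{x>\theta\}-\mathbf 1\{x'>\theta\})\,dh_{aj}(\theta)$. Apply this with $x=x_{o,j}$ and an independent copy $x'$. The feature assumption justifies Fubini's theorem, and (4) gives

$$\Delta\le B\sqrt\Gamma+J.\tag{5}$$

Write $\deg_\beta$ for $\deg_{\{\beta\}}$. Let $S(\alpha,a)$ be the set of leaves $\beta$ with $\mathbb E[e_a\mathbf 1\{c(o)=\alpha\}\deg_\beta(o)]>0$. Since $0\le g_a\le\delta$,

$$J\le\delta\sum_a\mathbb E\big[e_a\deg_{S(c(o),a)}(o)\big].$$

Expand each count as $\sum_{\theta=0}^\infty\mathbf 1\{\deg_S(o)>\theta\}$ and use (4). The bound $\|\deg(o)\|_4\le d+2$ gives

$$J\le k\delta\sqrt\Gamma\sum_{\theta=0}^\infty\sqrt{\Pr(\deg(o)>\theta)}\le C\delta(d+2)\sqrt\Gamma\le C\sqrt{(d+2)\Gamma}.$$

Together with (5), this proves the lemma. ∎

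### A.4 Proof of Lemma 4.6

We bound $J$ again. We first replace $g(\alpha,\beta)$ by a function of $\beta$ alone, at small cost. We then show that the resulting counts fluctuate on the scale $\sqrt d$.

**Step 1: one neighbor reveals little.** Define

$$M_a(\alpha,\beta)=\mathbb E\big[\mathbf 1\{y_o=a,\ c(o)=\alpha\}\deg_\beta(o)\big],\qquad M=\sum_aM_a,$$

$$\zeta_a(\alpha,\beta)=\frac{M_a(\alpha,\beta)}{M(\alpha,\beta)}-p_a(\alpha),\qquad D=\sum_{\alpha,\beta}M(\alpha,\beta)\,\|\zeta(\alpha,\beta)\|_1^2 .$$

We claim that

$$D\le6t+2\lambda.\tag{6}$$

We use the principle, familiar from Raz (1998), that a short transcript barely changes most coordinates of a product measure.

Fix $a$ and $\alpha$. Under $P_a$, the numbers of children $w$ with $c(\tau_w\mid\alpha)=\beta$ are independent Poisson variables with means $m_a(\beta):=m_a(\beta\mid\alpha)$. On the event $c(o)=\alpha$ they equal $\deg_\beta(o)$. Let $n_a(\beta)$ be their conditional means on this event, and put $\ell_{a\alpha}=-\log P_a(c(o)=\alpha)$. For any real numbers $s_\beta$, Jensen's inequality and the Poisson generating function give

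$$\sum_\beta s_\beta n_a(\beta)\le\ell_{a\alpha}+\sum_\beta m_a(\beta)(e^{s_\beta}-1).$$

Optimize over $s_\beta$ and use $z\log z-z+1\ge(\sqrt z-1)^2$. This gives

$$\sum_\beta\big(\sqrt{n_a(\beta)}-\sqrt{m_a(\beta)}\big)^2\le\ell_{a\alpha}.$$

Put $m(\beta)=\min_am_a(\beta)$. Then $\sum_\beta(\sqrt{m_a(\beta)}-\sqrt{m(\beta)})^2\le\delta^2d/4$, and so

$$\sum_\beta\big(\sqrt{n_a(\beta)}-\sqrt{m(\beta)}\big)^2\le2\ell_{a\alpha}+\lambda/2.\tag{7}$$

For fixed $\alpha,\beta$, consider the vector $X=(\sqrt{p_a(\alpha)n_a(\beta)})_a$. Its squared norm is $M(\alpha,\beta)/\Pr(c(o)=\alpha)$, and its direction is $(\sqrt{M_a/M})_a$. The total variation between two laws is at most the sine of the angle between their square roots. Hence $\frac12\|X\|_2\|\zeta\|_1$ is at most the distance from $X$ to the line through $\sqrt{p(\alpha)}$. In particular,

$$\|X\|_2^2\,\|\zeta(\alpha,\beta)\|_1^2\le4\sum_ap_a(\alpha)\big(\sqrt{n_a(\beta)}-\sqrt{m(\beta)}\big)^2 .$$

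Sum over $\beta$, average over $\alpha$, and apply (7). The mean of $\ell_{y_oc(o)}$ is the entropy of $c(o)$ given $y_o$, which is at most $t\log2$. This proves (6).

**Step 2: removing the dependence on $\alpha$.** The subtrees of the children of $o$ form a Poisson process. Apply the Mecke formula to single out one child, and Lemma 4.3 to the edge leading to it. This gives

$$M_a(\alpha,\beta)=\pi_ar_a(\alpha\mid\beta)\sum_bQ_{ab}\pi_br_b(\beta\mid\alpha).$$

Thus $M$ is symmetric. Moreover, $M_b(\beta,\alpha)$ is proportional, as a function of $b$, to $\nu_b(\beta\mid\alpha)\,m_b(\alpha\mid\beta)$. The last factor varies by a ratio of at most $\Lambda$. Therefore

$$\|\nu(\beta\mid\alpha)-p(\beta)\|_1\le\delta+\|\zeta(\beta,\alpha)\|_1 .$$

Since $|\log(1+z)-z|\le z^2/2$ for $z\ge0$,

$$|g_a(\alpha,\beta)-\delta(Hp(\beta))_a|\le2\delta^2+\delta\|\zeta(\beta,\alpha)\|_1 .$$

By definition, $J=\sum_{\alpha,\beta}M(\alpha,\beta)\langle\zeta(\alpha,\beta),g(\alpha,\beta)\rangle$, and the total mass of $M$ is at most $d$. By symmetry of $M$, Cauchy–Schwarz and (6), replacing $g(\alpha,\beta)$ with $\delta Hp(\beta)$ changes $J$ by at most

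$$2\delta^2\sqrt{dD}+\delta D\le C\delta(t+1).$$

Put $S_{a,s}=\{\beta:(Hp(\beta))_a>s\}$. These sets do not depend on the leaf of the root, and

$$J\le\delta\sum_a\int_0^1\mathbb E[e_a\deg_{S_{a,s}}(o)]\,ds+C\delta(t+1).\tag{8}$$

**Step 3: counts into a fixed set.** Fix a set $S$ of leaves, and let $W=\deg_S(o)-d\Pr(c(o)\in S)$. We claim that every event $E$ determined by a finite ball satisfies

$$|\mathbb E[W\mathbf 1_E]|\le C\big(\sqrt{d\Pr(E)}+1\big).\tag{9}$$

We use the standard cut-norm argument on the finite graph (see Guédon and Vershynin 2016). Let $A$ be its adjacency matrix, and condition on the labels. For fixed vertex sets $U,V$, the quantity $\mathbf 1_U^\top A\mathbf 1_V$ is a sum of independent variables in $[0,2]$, with variance at most $2d|U|$. Its mean is within $\delta d|U|+d$ of $d|U||V|/n$.

By Bernstein's inequality, it deviates from its mean by more than $C(\sqrt{d|U|n}+n)$ with probability at most $2e^{-2n}$. There are only $4^n$ pairs of sets, so with probability tending to one no pair deviates this much.

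Take $U$ to be the vertices satisfying $E$, and $V$ those whose leaf is in $S$. Divide by $n$ and use local convergence. Since $\delta d\Pr(E)\le\sqrt{\lambda d\Pr(E)}$, this proves (9).

For $K>0$, let $T=\mathbb E[|W|\mathbf 1\{|W|>K\}]$. Apply (9) to the events $W>K$ and $W<-K$. Each has probability at most $T/K$, so $T\le C(\sqrt{dT/K}+1)$. Hence $T\le C(d/K+1)$.

The truncation of $W$ to $[-K,K]$ equals $-K+\int_{-K}^K\mathbf 1\{W>\theta\}\,d\theta$, and each indicator is an allowed test. By (4),

$$|\mathbb E[e_a\deg_S(o)]|=|\mathbb E[e_aW]|\le2K\sqrt\Gamma+C(d/K+1).$$

Optimizing over $K$ gives the bound $C(\sqrt d\,\Gamma^{1/4}+1)$. Insert this into (8), then use (5), $\Gamma\le1$ and $\delta\le\sqrt{\lambda/(d+2)}$. ∎

## Appendix B: Proofs of the Theorems

### B.1 Proof of Theorem 4.1

By local convergence, we may take the balls of the $N$ labeled vertices and of the test vertex to be independent copies of the limit ball.

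**Uniform convergence.** Let $\omega$ be the supremum, over pointer trees of depth at most $t$, of the $\ell_1$ distance between the empirical and true laws of $(c(o),y_o)$. Shallower trees can be padded with constant tests, so it suffices to consider depth $t$.

Let $V$ be the total number of vertices in the $N$ balls of radius $t$. Then $\mathbb EV\le N(d+1)^t$. Given the earlier levels, each of the fewer than $2^t$ split nodes admits at most $(l+2^{2^t})(V+1)$ tests that differ on these balls. The $\ell_1$ distance is a maximum over $2^{k2^t}$ sign patterns. Symmetrization, Massart's finite class lemma and Jensen's inequality therefore give

$$\mathbb E\omega\le C\,2^t\sqrt{\log\big(lN(d+2)\big)/N}.\tag{10}$$

**Greedy progress.** The Gini impurity equals $1-\sum_\alpha f(z_\alpha)$, where $z_{\alpha,a}=\Pr(c(o)=\alpha,y_o=a)$ and $f(z)=\sum_az_a^2/\sum_az_a$. The partial derivatives of $f$ lie in $[-1,1]$. So the empirical and population impurities differ by at most $\omega$.

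Let $\Gamma_s$ and $\Delta_s$ refer to the first $s$ levels of the learned tree. Each new level minimizes the empirical impurity over all one-level extensions. It therefore lowers the population impurity by at least $\Gamma_s-2\omega$.

Suppose $\omega\le1/(2t)$. The impurity lies in $[0,1]$, so $\sum_{s<t}\Gamma_s\le2$. We distinguish two cases.

- If $\sqrt{d+2}\le t^{5/12}$, choose $s<t$ with $\Gamma_s\le2/t$. Lemma 4.5 gives $\Delta_s\le Ct^{-1/12}$.
- Otherwise, choose $s<\lceil t^{1/3}\rceil$ with $\Gamma_s\le2t^{-1/3}$. Lemma 4.6 gives $\Delta_s\le C(t^{-1/12}+t^{1/3-5/12})\le Ct^{-1/12}$.

By Lemma 4.4, the first $s$ levels have error at most $\mathrm{err}_L+C^Lt^{-1/48}$ under optimal leaf labels. Later levels refine the partition, so they cannot increase this error. Using empirical majority labels adds at most $\omega$.

Finally, $\Pr(\omega>1/(2t))\le2t\,\mathbb E\omega$. Hence

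$$\mathrm{Err}(t,N)\le\mathrm{err}_L+C^Lt^{-1/48}+(2t+1)\,\mathbb E\omega,$$

and (10) completes the proof. ∎

### B.2 Proof of Corollary 4.2

Let $N\to\infty$ and then $L\to\infty$ in Theorem 4.1. This gives the upper bound $\mathrm{err}_\infty$. The matching lower bound holds because the tree is a rule of radius $t$.

For the second claim, we use the standard comparison with revealed boundary labels (Mossel and Xu 2016). Give the algorithm the labels of all vertices at distance at least $L$ from the test vertex. With probability tending to one, these include all $N$ training labels. Absent edges contribute a factor $e^{-d_a}(1+o(1))$ for each interior vertex of class $a$. The optimal error thus converges to the optimal error $\mathrm{err}^+_L$ on the limit tree given $\mathcal B_L$ and the labels at depth $L$.

Theorem 1 of Yu and Polyanskiy (2022) applies to binary symmetric broadcasting with Poisson offspring and symmetric side information. It states that the belief propagation recursion for the law of the log-likelihood ratio has the same weak limit from every nontrivial symmetric initial law. Starting from the features gives $\mathrm{err}_L$, and starting from the labels gives $\mathrm{err}_L^+$. The optimal error is the expectation of a bounded continuous function of this ratio. Hence $\mathrm{err}_L^+\to\mathrm{err}_\infty$. ∎

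### B.3 Proof of Theorem 4.7

**(a)** Let the label $(y',y'')$ be uniform on $\{\pm1\}^2$. Set $Q=24$ between classes with equal $y''$, and $Q=8$ otherwise. Given the label, the features are independent signs. Features $x_1,\dots,x_t$ have mean $y'/(2t)$, and feature $x_0$ has mean $\sigma y''$, where $\sigma=1/(4t)$. The assumptions hold with $\lambda=104$ and $B=4$.

We first show that greedy training uses only $x_1,\dots,x_t$. Suppose that this is true of the first $s<t$ levels. At any leaf, the posterior mean $\mu$ of $y'$ satisfies

$$|\mu|\le\tanh\big(t\operatorname{artanh}\tfrac1{2t}\big)\le\tfrac12 .$$

For independent signs with means $\mu'$ and $\mu''$, the Gini impurity is $1-(1+\mu'^2)(1+\mu''^2)/4$. The gains within the leaf are therefore as follows.

- An unused $x_j$ with $j\ge1$ gains at least $\frac14\operatorname{Cov}(y',x_j)^2\ge9/(256t^2)$.
- The feature $x_0$ gains $\frac14(1+\mu^2)\sigma^2\le5/(256t^2)$.
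- A used feature gains nothing.
- A pointer test gains nothing, because the shape of the graph and the features $x_1,\dots,x_t$ of other vertices are independent of the root's label and features.

By (10) and induction, as $N\to\infty$ the learner picks an unused $x_j$ with $j\ge1$ at every node, with probability tending to one. Let $\gamma\ge1/2$ be the optimal accuracy for $y'$ from these features. Such a tree has accuracy at most $\gamma/2$.

Now let $X=\sum_{|v|=L}x_{v,0}$, and condition on $y''_o=1$. Put $U_j=\sum_{|v|=j}y''_v$. Given generation $j-1$, the variable $U_j$ has mean $8U_{j-1}$ and variance $16Z_{j-1}$. Hence $\mathbb EU_L=8^L$ and

$$\operatorname{Var}U_L=\sum_{j=1}^L16^j64^{L-j}\le64^L/3 .$$

It follows that $\mathbb EX=\sigma8^L$ and $\operatorname{Var}X\le16^L+\sigma^264^L/3$. Since $t\le2^{L-3}$,

$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\frac{16t^2}{4^L}+\frac13\le\frac7{12}.$$

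By Cantelli's inequality and symmetry, the sign of $X$ equals $y_o''$ with probability at least $12/19$. This event is independent of success in predicting $y'_o$. So a rule of radius $L$ has accuracy at least $12\gamma/19$. The gap to the tree is at least $5\gamma/38>1/16$.

**(b)** Take a uniform label $y\in\{\pm1\}$, a constant matrix $Q$, and an odd number $l$ of conditionally independent sign features with mean $y/(2l)$. A standard binomial estimate shows that their majority has error at most $\frac12-c_0/\sqrt l$, for an absolute constant $0<c_0\le1$.

Condition on the graph and on the features of all other vertices. These are independent of $(x_o,y_o)$. Other vertices see $x_o$ only through the path of $o$, so $c(o)$ is determined by at most $t$ adaptively chosen coordinates of $x_o$. By the chain rule, the KL divergence between the laws of $c(o)$ under the two labels is at most $t/l^2$. By Pinsker's inequality, the error of the tree is at least $\frac12-\sqrt t/(2l)$.

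Let $l$ be the least odd integer above $t/c_0^2$. The gap is then at least $c_0/(2\sqrt l)=\Omega(t^{-1/2})$. ∎
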